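# Evaluation Complexity of Nondifferentiable Equations under Convex Conditions That Admit Several Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract:** An equation with a possibly nondifferentiable operator is studied under a priori conditions that are convex in the operator, as the usual Lipschitz, ω-type and ε-type conditions are. The conditions must give a modulus of continuity, guarantee a solution by the degree or by Schauder's theorem, and allow at most $k$ separated approximate solutions. Uniqueness and smallness of the nondifferentiable part are not required. For normalized Lipschitz problems in $\mathbb R^d$, with tolerances polynomial in $\varepsilon$, a deterministic derivative-free method reaches the residual $\varepsilon$ in $O(kd^2\log(1/\varepsilon))$ evaluations. For $d\ge9$ and $\varepsilon$ below a fixed power of $1/(kd)$, no deterministic method has a better order in this generality. Only evaluations of the operator are counted, not the arithmetic work between them.

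**Keywords:** nondifferentiable operator; divided differences; ε-type conditions; semilocal analysis; multiple solutions; evaluation complexity

## 1. Introduction

When the operator of a nonlinear equation has no derivative, Newton's method is usually replaced by a method with divided differences [2,3], or by one that differentiates only the smooth part [4,5]. Argyros, Shakhno and Yarmola [1] weakened the convergence criteria for the Newton–Kurchatov method, which combines both devices. Their criteria still require the derivatives and divided differences to vary so little that the solution is unique. We ask how weak the conditions can be if the equation is to remain solvable with few evaluations, by any method.

Existence alone is not enough. Finding a Brouwer fixed point of a Lipschitz map can take a number of evaluations exponential in the dimension $d$ and in $\log(1/\varepsilon)$ [6]. Bounds polynomial in both are known for contractions in the Euclidean norm [7], in the maximum norm [8] and in the $\ell_p$ norms [9], and for geodesically convex minimization [10]. For some norms the running time is also polynomial; see, for example, [11]. Each of these structures excludes several isolated solutions. Coordinatewise monotonicity allows several solutions, but the bounds in [12] contain a power of $\log(1/\varepsilon)$ that grows with $d$.

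The problem is to solve

$$H(x)\equiv F(x)+G(x)=0,\qquad x\in\Omega. \tag{1}$$

Here $X$ and $Y$ are real Banach spaces, $\Omega\subset X$ is compact, and $H:\Omega\to Y$. As in [1], $F$ may be thought of as the differentiable part, but only values of $H$ will be used. We write $B(x,R)$ for an open ball.

The information available in advance is described by a known family $\mathcal H$ of operators $\Omega\to Y$ that contains $H$. Suppose that

$$tP+(1-t)Q\in\mathcal H\qquad(P,Q\in\mathcal H,\ 0\le t\le1), \tag{2}$$

$$\|P(x)-P(y)\|\le\omega(\|x-y\|)\qquad(P\in\mathcal H,\ x,y\in\Omega), \tag{3}$$

where $\omega$ is nondecreasing and $\omega(t)\to0$ as $t\to0$. Once the data at the starting points are fixed, the conditions of [1] are upper bounds for norms of expressions affine in the derivatives and divided differences. They therefore define convex families.

We use one of two existence conditions.

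**(E1)** $X=Y=\mathbb R^d$, $\Omega$ is a convex body, no member of $\mathcal H$ vanishes on $\partial\Omega$, and the Brouwer degree of the members is nonzero. By (2), this degree is the same for all of them.

**(E2)** $X=Y$, $\Omega$ is convex, and $x-P(x)\in\Omega$ for all $x\in\Omega$ and $P\in\mathcal H$.

Uniqueness is replaced by a counting condition. Fix $r,\tau>0$ and an integer $k\ge1$. Call a set *separated* if its distinct points are more than $r$ apart. Suppose that

$$\text{if }P\in\mathcal H,\ S\subset\Omega\text{ is separated and }\|P\|\le\tau\text{ on }S,\text{ then }|S|\le k. \tag{4}$$

The method uses finite sets $U,V\subset\Omega$ and a tolerance $\varepsilon$. For a nonempty $\mathcal F\subset\mathcal H$, let $\Sigma(\mathcal F)$ be the collection of separated sets $S\subset V$ on which some $P\in\mathcal F$ satisfies $\|P\|\le\tau$. The empty set belongs to $\Sigma(\mathcal F)$. Put $\mathcal F[u,y]=\{P\in\mathcal F:P(u)=y\}$. Starting from $\mathcal H_1=\mathcal H$, define

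$$\begin{aligned}
x_n&\in\operatorname*{argmin}_{u\in U}\ \max\big\{|\Sigma(\mathcal H_n[u,P(u)])|:\ P\in\mathcal H_n,\ \|P(u)\|>\varepsilon\big\},\\
\mathcal H_{n+1}&=\mathcal H_n[x_n,H(x_n)],
\end{aligned} \tag{5}$$

where $\max\emptyset=0$. The method stops when $\|H(x_n)\|\le\varepsilon$. Each step uses one evaluation, and $k$ need not be known.

Section 2 bounds the number of steps under these conditions. Section 3 shows that the order of the bound is sharp for deterministic methods. Section 4 gives examples with several solutions.

## 2. Semilocal Analysis

**Theorem 1.** *Let $H\in\mathcal H$. Assume that:*

- *conditions (2)–(4) hold, together with (E1) or (E2);*
- *$\delta>0$ satisfies $3\omega(\delta)\le\tau$, and $\Delta\ge\max\{\delta,\operatorname{diam}\Omega\}$;*
- *every point of $\Omega$ is within $\delta/8$ of a subspace $X_d$ of dimension $d\ge1$, which is automatic if $X=\mathbb R^d$.*

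*Put $\varepsilon=2\tau+\omega(r)$. Then, for suitable $U$ and $V$ independent of $H$, method (5) finds a point with $\|H(x_n)\|\le\varepsilon$ after at most*

$$1+kd(d+2)\ln\frac{6\Delta}{\delta} \tag{6}$$

*evaluations.*

Discarding a fixed fraction of the candidates at each step is the halving principle of learning theory [13]. A fixed point theorem is used to find a suitable evaluation point in [8–10], where the candidates are single points. Here the candidates are sets of simultaneous approximate solutions. A set that cannot be discarded will be paired with a larger set that is discarded.

**Proof.** *The set $V$.* Let $V$ be a maximal subset of $\Omega$ whose points are more than $\delta$ apart. Every point of $\Omega$ is within $\delta$ of $V$. Moving the points of $V$ to nearest points of $X_d$ leaves their mutual distances between $3\delta/4$ and $\Delta+\delta/4$. A comparison of volumes gives $|V|\le(5/3+8\Delta/(3\delta))^d$. By (4),

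$$|\Sigma(\mathcal H)|\le(|V|+1)^k\le(6\Delta/\delta)^{kd}. \tag{7}$$

*The set $U$.* Cover $\Omega$ by finitely many open balls of radius $\delta/8$ centered in $\Omega$. For each center choose a nearest point of $X_d$. Averaging these points with a subordinate partition of unity gives a continuous map $\Omega\to X_d$ that moves points by at most $\delta/4$.

Triangulate $X_d$ by simplices of diameter at most $\delta/4$, and compose the piecewise linear nodal functions with this map. After discarding the zero functions, we obtain a finite continuous partition of unity $\{\lambda_j\}$ on $\Omega$. At most $d+1$ of its functions are positive at any point, and each set $\{\lambda_j>0\}$ has diameter at most $\delta$. Choose $u_j$ in this set and let $U=\{u_j\}$.

*One step.* Let $\mathcal F\subset\mathcal H$ be nonempty and convex, and write $\Sigma=\Sigma(\mathcal F)$. We claim that some $u\in U$ satisfies

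$$|\Sigma(\mathcal F[u,P(u)])|\le\frac{d+1}{d+2}\,|\Sigma|\qquad\text{for all }P\in\mathcal F\text{ with }\|P(u)\|>\varepsilon. \tag{8}$$

Suppose not. Then for every $j$ there is $P_j\in\mathcal F$ such that $\Sigma_j=\Sigma(\mathcal F[u_j,P_j(u_j)])\subset\Sigma$ satisfies

$$\|P_j(u_j)\|>\varepsilon,\qquad |\Sigma\setminus\Sigma_j|<\frac{|\Sigma|}{d+2}. \tag{9}$$

Consider the continuous map $g(x)=\sum_j\lambda_j(x)P_j(x)$. At each point its value is the value of some member of $\mathcal H$. Under (E1), the linear homotopy from $g$ to any member of $\mathcal H$ therefore has no zeros on $\partial\Omega$, so $g$ has nonzero degree. Under (E2), Schauder's theorem applies to $x-g(x)$. In both cases $g(\bar x)=0$ for some $\bar x\in\Omega$.

Let $J=\{j:\lambda_j(\bar x)>0\}$, and choose $v\in V$ with $\|v-\bar x\|\le\delta$. We have $|J|\le d+1$ and $\|u_j-\bar x\|\le\delta$ for $j\in J$. By (9), the collection $\Sigma'=\bigcap_{j\in J}\Sigma_j$ satisfies

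$$|\Sigma'|>\frac{|\Sigma|}{d+2}. \tag{10}$$

For $j\in J$, no set in $\Sigma_j$ contains a point $z$ with $\|z-v\|\le r$. Otherwise some $Q\in\mathcal F$ would have $Q(u_j)=P_j(u_j)$ and $\|Q(z)\|\le\tau$. Then (3) would give

$$\|P_j(u_j)\|\le\tau+\omega(r)+2\omega(\delta)\le\varepsilon,$$

contrary to (9).

Now let $S\in\Sigma'$. By the preceding observation, $v\notin S$ and $S\cup\{v\}$ is separated. For $j\in J$, choose $Q_j\in\mathcal F$ with $Q_j(u_j)=P_j(u_j)$ and $\|Q_j\|\le\tau$ on $S$. The operator $Q=\sum_{j\in J}\lambda_j(\bar x)Q_j$ belongs to $\mathcal F$ and satisfies $\|Q\|\le\tau$ on $S$. Since $g(\bar x)=0$,

$$\|Q(v)\|\le\sum_{j\in J}\lambda_j(\bar x)\,\|Q_j(v)-P_j(\bar x)\|\le3\omega(\delta)\le\tau.$$

Hence $S\cup\{v\}\in\Sigma$. This set contains $v$, so it belongs to no $\Sigma_j$ with $j\in J$. Thus $S\mapsto S\cup\{v\}$ is an injection of $\Sigma'$ into $\Sigma\setminus\Sigma_j$. This contradicts (9) and (10), and proves (8).

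*Conclusion.* Each $\mathcal H_n$ is convex and contains $H$. If the first $n$ residuals exceed $\varepsilon$, then (5), (7) and (8) give

$$1\le|\Sigma(\mathcal H_{n+1})|\le e^{-n/(d+2)}(6\Delta/\delta)^{kd}.$$

This implies (6). □

We next specialize Theorem 1 to conditions on divided differences that hold separately on several regions.

**Corollary 1.** *Let $X=Y=\mathbb R^d$ have any norm, and let $\Omega=\overline{B(x_0,R)}$ be the union of given sets $D_1,\dots,D_k$. Assume that:*

- *$H$ is $L$-Lipschitz on $\Omega$;*
- *$\mathcal A_1,\dots,\mathcal A_k$ are given convex sets of invertible matrices whose inverses have norm at most $\beta$;*
- *for all $x,y\in D_j$ there is $A\in\mathcal A_j$ with $H(x)-H(y)=A(x-y)$;*
- *$\|x-x_0-A_0^{-1}H(x)\|<R$ on $\partial\Omega$ for a given invertible matrix $A_0$.*

*Then, for $0<\varepsilon\le LR$, the residual $\varepsilon$ is reached after at most*

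$$1+kd(d+2)\ln\frac{72(1+\beta L)LR}{\varepsilon}$$

*evaluations.*

**Proof.** The operators with these properties form a convex family. For each member $P$, the last assumption gives a homotopy without boundary zeros from $A_0^{-1}P$ to $x-x_0$. So (E1) holds.

Among $k+1$ points with $\|P\|\le\tau$, two lie in the same $D_j$ and are at most $2\beta\tau$ apart. Thus (4) holds with $r=2\beta\tau$. Apply Theorem 1 with $\omega(t)=Lt$, $\tau=\varepsilon/(2+2\beta L)$, $\delta=\tau/(3L)$ and $\Delta=2R$. □

**Remark 1.** Let $A_0=F'(x_0)+G(2x_0-x_{-1};x_{-1})$, where $G(\cdot;\cdot)$ is a divided difference. The center ε-type conditions of [1] are

$$\|A_0^{-1}(F'(x)-F'(x_0))\|\le\varepsilon_1^0,\qquad\|A_0^{-1}(G(x;y)-G(2x_0-x_{-1};x_{-1}))\|\le\varepsilon_2^0.$$

They make $A_0^{-1}H-I$ Lipschitz with constant $q=\varepsilon_1^0+\varepsilon_2^0$. Suppose that $q<1$ and $\|A_0^{-1}H(x_0)\|<(1-q)R$. In $\mathbb R^d$, Corollary 1 then applies to $A_0^{-1}H$ with $k=1$, $\mathcal A_1=\{A:\|A-I\|\le q\}$, $L=2$ and $\beta=1/(1-q)$. The required matrices $A$ exist by the Hahn–Banach theorem.

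There are three differences from [1]:

1. The further conditions that control the Newton–Kurchatov iterates are not needed.
2. The bound depends on $1/(1-q)$ only through its logarithm.
3. If the conditions hold on $k$ regions with different matrices, and the Lipschitz and boundary assumptions are kept, the bound grows only by the factor $k$.

On the other hand, (5) searches over exponentially many sets. It establishes how many evaluations suffice and is not proposed as a practical replacement for the Newton–Kurchatov method.

## 3. Sharpness of the Estimate

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Assume that:*

- *$d\ge9$, $k\ge1$ and $0<\delta\le(kd)^{-C}$;*
- *$\omega(t)=t$, $\tau=3\delta$, $r=\delta^{1/3}$ and $\varepsilon=2\tau+r$.*

*Then there are a convex body $\Omega$ of diameter $1$ in Euclidean $\mathbb R^d$ and a family $\mathcal H$ satisfying (2)–(4) and (E1) such that every deterministic method that reaches the residual $\varepsilon$ for all $H\in\mathcal H$ needs at least*

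$$c\,kd^2\ln(1/\delta)$$

*evaluations for some $H\in\mathcal H$. This remains true if each evaluation returns the germ of $H$ at the point, and hence all derivatives that exist there.*

The construction hides a path, as in [6]. The path is described by a string of order $kd$ symbols, and most symbols take order $d\ln(1/\delta)$ evaluations to find. The main difficulty is to ensure that convex combinations of such operators have at most $k$ solutions.

Put $m=\lfloor(d-1)/4\rfloor\ge2$, and let $\ell$ be an integer with $2^{\ell/2}\ge kd$. Regard $E=\mathbb C^m$ as a real Euclidean space. We write $A\lesssim B$ if $A\le2^{C'\ell}B$ with an absolute constant $C'$.

The first lemma hides one symbol. It uses the resisting maxima of Nemirovsky and Yudin [14] and local smoothing as in [15].

**Lemma 1.** *There are a set $Z\subset E$ of $m2^\ell$ unit vectors and a number $\rho\in(0,1)$ with $1/\rho\lesssim1$ such that the points of $Z$ are at least $4\rho$ apart and the following holds.*

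*For $z\in Z$, let $\mathcal M_z$ consist of the monotone $1$-Lipschitz maps $M:E\to E$ with $\|M\|\le1$ and $M(s)=s-z$ for $\|s-z\|\le\rho$. Suppose that $T=\lfloor m\ell/2\rfloor$ pairs $(s,z')\in E\times Z$ are presented adaptively. One can answer each pair by a map defined near $s$ so that, at the end, all answers agree with one $M\in\mathcal M_z$, where $z$ differs from every presented $z'$.*

**Proof.** Let $I_\emptyset=[0,1]$. For a binary word $w$ of length $|w|<\ell$, let $I_{w0}$ and $I_{w1}$ be the first and last quarters of $I_w$. Let $C_w\subset\mathbb C$ be the closed convex sector with arguments in $I_w$.

For each coordinate $i\le m$ and each word $w$ of length $\ell$, include in $Z$ the unit vector supported on coordinate $i$ with argument $\min I_w$. These vectors are at least $4^{-\ell}$ apart.

Give each word of length $\ell$ one further child, called terminal. Put $a=12^{-\ell}/2$. For $\zeta\in\mathbb C$, define $g_w(\zeta)=3^{-|w|}\operatorname{dist}(\zeta,C_w)$ for binary words and $g_w(\zeta)=a|\zeta|$ for terminal nodes. For a nonterminal $w$, let $\bar g_w$ be the maximum of these functions over its children. We claim that

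$$g_{w'}\le\bar g_w\quad\text{for every proper descendant }w'\text{ of }w. \tag{11}$$

This is clear if $|w|=\ell$. Otherwise let $y$ be the larger of the distances from $\zeta$ to $C_{w0}$ and $C_{w1}$. The angular gap between these sectors is $4^{-|w|}/2$, so

$$y\ge|\zeta|\sin(4^{-|w|-1})\ge4^{-|w|}|\zeta|/5.$$

Hence $\bar g_w(\zeta)=3^{-|w|-1}y\ge a|\zeta|$, which covers the terminal descendants. For a binary descendant with $|w'|\ge|w|+2$, we have $\operatorname{dist}(\zeta,C_{w'})\le y+4^{-|w|-1}|\zeta|\le3y$. This proves (11).

Set

$$b=\frac a{16m},\qquad\sigma=\frac b{m\ell+1},\qquad\rho=\frac{b\sigma}4,\qquad f_0(s)=\frac1{2m}-\frac1m\sum_i\operatorname{Re}s_i.$$

Then $4\rho\le4^{-\ell}$ and $1/\rho\lesssim1$.

Keep a node $w_i$ for each coordinate, initially the empty word. A *move* replaces some $w_i$ by a child $w$. If it is the $j$th move, it defines $f_j(s)=g_w(s_i)-j\sigma$. Put $\Phi_j=\max\{f_0,\dots,f_j\}$. All these functions are convex and $1$-Lipschitz. A point of $Z$ with coordinate $i$ is *admissible* while $w_i$ is a prefix of its word.

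When $(s,z')$ is presented, first make a move that maximizes $g_w(s_i)$ over all available moves. If this is move $j$, answer with

$$I-\operatorname{prox}_{(\sigma/4)\Phi_j}\quad\text{on }B(s,\sigma/4).$$

Here $\operatorname{prox}_f(s)$ is the minimizer of $f+\frac12\|\cdot-s\|^2$. Then, if $z'$ is still admissible, make one more move that renders it inadmissible.

At most $m\ell<m(\ell+1)$ moves are made. So a move is always available, and some $z$ is admissible at the end. It differs from all presented $z'$, and $f_j(z)\le0$ for every $j$. Let $\Phi$ be the maximum of all the $f_j$ and of $b\|\cdot-z\|$, and put

$$M=I-\operatorname{prox}_{(\sigma/4)\Phi}.$$

This map is monotone and $1$-Lipschitz, and $\|M\|\le\sigma/4$. Since $\Phi(z)=0$ and $\Phi\ge b\|\cdot-z\|$, the subdifferential $\partial\Phi(z)$ contains the closed ball of radius $b$. Therefore $M\in\mathcal M_z$.

It remains to check an answer given at $s$ after move $j$. By (11) and the choice of that move, $f_{j'}(s)\le f_j(s)-\sigma$ for all $j'>j$.

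Put $y=\max_i|s_i|$. We have $\Phi_j(s)\ge ay-m\ell\sigma$: for nonterminal coordinates this follows from (11), and for terminal ones from an earlier function $f_{j'}$. Also $f_0(s)\ge1/(2m)-y$. Considering separately $y\ge1/(4m)$ and $y<1/(4m)$, we get

$$\Phi_j(s)\ge2b(1+\|s\|)-m\ell\sigma\ge b\|s-z\|+\sigma.$$

Thus $\Phi=\Phi_j$ on $B(s,\sigma/2)$. Both proximal maps move points by at most $\sigma/4$, so they agree on $B(s,\sigma/4)$. □

We now construct the family. Number the points of $Z$ by a bijection $\nu:Z\to\{1,\dots,|Z|\}$, and put

$$\psi(s)=\sum_{z\in Z}\nu(z)\min\{1,(2-\|s-z\|/\rho)_+\},\qquad\theta=\frac{\rho}{20|Z|}.$$

Then $0\le\psi\le|Z|$, and $\psi=\nu(z)$ on $\overline{B(z,\rho)}$.

Let $K=\lceil k/3\rceil$ and $N=Km$. Divide the positive integers into consecutive blocks of length $m$. Let $W_n$ consist of the indices $i<n$ that lie in the block of $n$ or in the preceding block, and let $W_n^+=W_n\cup\{n\}$. We call these sets *windows*. They have at most $2m$ elements. Moreover, $W_{n+1}\subset W_n^+$, with equality unless $n\in\{2m,3m,\dots\}$.

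Write $x=(t,s,p)$ and take

$$\Omega=[0,4N-1]\times\{s\in E:\|s\|\le2/\theta\}\times[-1,|Z|+1]^{d-1-2m}.$$

The first $2m$ coordinates of $p$ are used cyclically. Thus $p_n$ denotes the coordinate whose number is congruent to $n$ modulo $2m$, and $e_n$ is the corresponding unit vector.

An *instance* is a sequence $\pi=(z_n,M_n)_{n=1}^N$ with $z_n\in Z$ and $M_n\in\mathcal M_{z_n}$. For a window $W$, put

$$\mu_W(p)=\max_{i\in W}|p_i-\nu(z_i)|,\qquad\nu_W=\sum_{i\in W}\nu(z_i)e_i,$$

with $\mu_\emptyset=0$, and define

$$\chi_W=\min\{1,(2-10\mu_W)_+\},\qquad\tilde\chi_W=\min\{1,(3-10\mu_W)_+\}.$$

Define $\Gamma,\Psi,\Pi$ at integer values of $t$ by Table 1, and in between by linear interpolation in $t$.

**Table 1.** Values for $n=1,\dots,N$.

| $t$ | $\Gamma$ | $\Psi$ | $\Pi$ |
|---|---|---|---|
| $4n-4$ | $1-\chi_{W_n}(p)$ | $\tilde\chi_{W_n}(p)M_n(s)$ | $\tilde\chi_{W_n}(p)\nu_{W_n}+\psi(s)e_n$ |
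| $4n-3$ | $1-\chi_{W_n^+}(p)$ | $\tilde\chi_{W_n}(p)M_n(s)$ | $\tilde\chi_{W_n}(p)\nu_{W_n}+\psi(s)e_n$ |
| $4n-2$ | $1-\chi_{W_n^+}(p)$ | $\tilde\chi_{W_{n+1}}(p)M_n(s)$ | $\tilde\chi_{W_{n+1}}(p)\nu_{W_n^+}$ |
| $4n-1$ | $1-\chi_{W_{n+1}}(p)$ | $\tilde\chi_{W_{n+1}}(p)M_n(s)$ | $\tilde\chi_{W_{n+1}}(p)\nu_{W_n^+}$ |

Set

$$H_\pi(t,s,p)=\big(h(t)+\Gamma,\ \theta s+\Psi,\ p-\Pi\big),\qquad h(t)=\theta\left(\frac{(t+1)^2}{(4N-1)^2}-1\right), \tag{12}$$

and let $\mathcal H$ be the convex hull of all $H_\pi$. Informally, $s$ finds the next symbol, $p$ stores the recent symbols, and $\Gamma$ tests whether the stored symbols are correct.

The diameter of $\Omega$ and the Lipschitz constants of the members of $\mathcal H$ are $\lesssim1$. The first component of each member is negative at $t=0$ and positive at $t=4N-1$. Also $\|\Psi\|\le1$, and the coordinates of $\Pi$ lie in $[0,|Z|]$. So every member points strictly outwards on $\partial\Omega$, and (E1) holds with degree $1$.

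**Lemma 2.** *There is $\Lambda=2^{C_1\ell}$, with $C_1$ absolute, such that:*

*(a) for $H\in\mathcal H$ and $0<\tau\le1/\Lambda$, the set $\{\|H\|\le\tau\}$ is covered by $k$ sets of diameter at most $\Lambda\sqrt\tau$;*

*(b) $\|H_\pi(t,s,p)\|\le1/\Lambda$ implies $\mu_{W_{N+1}}(p)<0.2$.*

**Proof.** Write $H=\mathbb E H_\pi$ for a finitely supported probability on the instances. From now on $\Gamma,\Psi,\Pi$ denote the averaged functions.

Call a window $W$ *heavy* if, for some string $(z_i^*)_{i\in W}$, the event

$$\mathcal E_W=\{z_i=z_i^*\text{ for all }i\in W\}$$

has probability at least $1-2\theta$. This string is unique. A window contained in a heavy window is heavy, with the restricted string.

The unit intervals starting at $4n-4$, $4n-3$, $4n-2$ and $4n-1$ will be said to have types 1, 2, 3 and 4. Assign to them the windows $W(I)=W_n$, $W_n^+$, $W_{n+1}$ and $W_{n+1}$, respectively. By Table 1, on the interval $I$ we have $\Gamma\ge1-\mathbb E\chi_{W(I)}$, and all cutoffs $\tilde\chi_W$ that occur there have $W\subset W(I)$. Call $I$ *active* if $W(I)$ is heavy.

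*Step 1: a curve over the active intervals.* On an active interval, replace each $\tilde\chi_W(p)$ by the indicator of $\mathcal E_W$ before averaging. This gives functions $\hat\Psi(t,s)$ and $\hat\Pi(t,s)$.

The map $s\mapsto\theta s+\hat\Psi(t,s)$ is continuous and strongly monotone with constant $\theta$. It has a unique zero $s(t)$, and $\|s(t)\|\le1/\theta$. Put $p(t)=\hat\Pi(t,s(t))$ and $x(t)=(t,s(t),p(t))$.

The definitions agree at a common endpoint of two active intervals. Strong monotonicity gives $\|s(t)-s(t')\|\le2|t-t'|/\theta$ on each active interval. So $x(t)$ has Lipschitz constant $\lesssim1$ on any union of consecutive active intervals. Let

$$g(t)=h(t)+\Gamma(t,p(t)).$$

*Step 2: approximate solutions are close to the curve.* Let $\|H(x)\|\le\tau\le\theta$, where $x=(t,s,p)$ and $t\in I$. Since $h\ge-\theta$, we have $\mathbb E\chi_{W(I)}(p)\ge1-2\theta$. At most one string on $W(I)$ has $\chi_{W(I)}(p)>0$. Hence $I$ is active and

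$$|p_i-\nu(z_i^*)|<0.2\qquad(i\in W(I)). \tag{13}$$

For $W\subset W(I)$, the cutoff $\tilde\chi_W(p)$ then equals the indicator of $\mathcal E_W$. So $\Psi=\hat\Psi$ and $\Pi=\hat\Pi$ at $x$. Strong monotonicity gives $\|s-s(t)\|\le\tau/\theta$. The last and first components of $H$ now give

$$\|x-x(t)\|\lesssim\tau,\qquad|g(t)|\lesssim\tau. \tag{14}$$

*Step 3: the behavior of $g$.* On an active interval of type 1 or 3, $p(t)$ is constant, so $\Gamma(t,p(t))$ is affine in $t$. It is nondecreasing unless the window in $\Gamma$ shrinks. The window shrinks only on the $K-1$ intervals of type 3 with $n=2m,\dots,Km$. We call these intervals *exceptional*.

On an active interval of type 2 or 4, we claim that

$$|p_i(t)-\nu(z_i^*)|\le2\theta|Z|\le0.1\qquad(i\in W(I)). \tag{15}$$

With one exception, $p_i(t)$ is the expectation of a variable in $[0,|Z|]$ that equals $\nu(z_i^*)$ on $\mathcal E_{W(I)}$, and (15) follows.

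The exception is $i=n$ on an interval of type 2, where $\psi(s(t))$ also enters. There $M_n\in\mathcal M_{z_n^*}$ on $\mathcal E_{W(I)}$. For $\|s-z_n^*\|=\rho$, we therefore have

$$\langle\theta s+\hat\Psi(t,s),\,s-z_n^*\rangle\ge\rho\big((1-2\theta)\rho-3\theta\big)>0.$$

By monotonicity, $s(t)\in B(z_n^*,\rho)$. So $\psi(s(t))=\nu(z_n^*)$, and (15) holds in this case too. It follows that on active intervals of types 2 and 4,

$$\Gamma(t,p(t))=1-\mathbb P(\mathcal E_{W(I)}), \tag{16}$$

which is constant.

*Step 4: counting.* The exceptional intervals divide the others into at most $K$ runs. Along a run, $W(I)$ does not decrease, so its active intervals form an initial segment. On this segment $g$ is continuous and $g-h$ is nondecreasing. Since $h'\ge2\theta/(4N-1)^2$, (14) shows that the approximate solutions belonging to one run form a set of diameter $\lesssim\tau$.

On an active exceptional interval, $g$ is a quadratic polynomial with leading coefficient $\theta/(4N-1)^2$. By (14), $t$ is within a distance $\lesssim\sqrt\tau$ of one of its two complex roots. This gives two sets of diameter $\lesssim\sqrt\tau$. The total number of sets is at most $K+2(K-1)\le k$, which proves (a).

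If $H=H_\pi$, all intervals are active. By (16), $\Gamma(t,p(t))$ vanishes on intervals of types 2 and 4. It vanishes at $t=0$ because $W_1=\emptyset$, and at $t=4N-1$ because $W_{N+1}\subset W_N^+$. It is affine on the other intervals, so $g=h$ everywhere.

For a sufficiently large $C_1$, (14) now forces $|t-(4N-2)|<1$. There $W(I)\supset W_{N+1}$, and (13) gives (b). □

**Proof of Theorem 2.** We answer the first $K(m-1)T$ evaluations while choosing an instance. This number is at most $kdm\ell/2<|Z|$. Process the indices $n=1,\dots,N$ in order.

If $n$ is the first index of a block, choose $z_n$ so that $|p_n-\nu(z_n)|\ge1/2$ at all earlier evaluation points. This is possible because each point excludes at most one symbol. Let $M_n(s)$ be the projection of $s-z_n$ onto the closed unit ball.

For any other $n$, apply Lemma 1 to the next $T$ evaluations. At a point $(t,s,p)$, present the pair $(s,z')$, where $\nu(z')$ is a number nearest to $p_n$. After these evaluations, take $(z_n,M_n)$ from the lemma. Then $|p_n-\nu(z_n)|\ge1/2$ at all $T$ points.

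Consider a point evaluated while $n$ is being processed. Each window $W_i^+$ with $i\ge n$, and each window $W_i$ with $i>n$, contains either $n$ or the first index of a later block. For the final instance, every such window satisfies $\mu_W(p)\ge1/2$. Both of its cutoffs therefore vanish near the point.

The remaining entries of Table 1 involve only data already chosen and the values of $M_n$ near $s$, which Lemma 1 supplies. Thus the germ of $H_\pi$ can be returned at once, and all answers agree with the final instance.

In particular, $\mu_{W_{N+1}}(p)\ge1/2$ at all these points. By Lemma 2(b), all their residuals exceed $1/\Lambda$. Counting the output as one further evaluation point, we see that a method needs at least

$$K(m-1)T\ge c_1kd^2\ell$$

evaluations to reach the residual $1/\Lambda$, with $c_1>0$ absolute.

Finally, rescale the domain to diameter $1$ and the operators to Lipschitz constant at most $1$. Both scaling factors are $\lesssim1$. So Lemma 2(a) and the lower bound remain valid with $\Lambda=2^{C_2\ell}$ for an absolute constant $C_2$.

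Choose the largest $\ell$ with $2^{C_2\ell}\le\delta^{-1/6}/7$. If $C$ is large enough, then $2^{\ell/2}\ge kd$ and $\ell\ge c_2\ln(1/\delta)$. Moreover,

$$\Lambda\sqrt{3\delta}\le r,\qquad\tau\le\varepsilon\le7\delta^{1/3}\le1/\Lambda.$$

Hence Lemma 2(a) gives (4), and the lower bound applies to the tolerance $\varepsilon$. □

**Remark 2.** Theorem 2 shows that Theorem 1 is sharp in its full generality. Particular families can be easier, as Euclidean contractions are [7]. No lower bound is claimed here for randomized methods or for the special families of Corollary 1.

## 4. Examples

**Example 1.** Give $\mathbb R^d$ an $\ell_p$ norm, $1\le p\le\infty$. Let $\xi$ be the first coordinate of $x$, and let

$$H(x)=x-2\max\{-1,\min\{1,\xi\}\}\,e_1+Q(x),$$

where $Q$ is an unknown $q$-Lipschitz map with $q<1$ and $\|Q(0)\|\le1$. Take $x_0=0$ and $R=4/(1-q)$. For $Q=0$ the ball contains three solutions, so no criterion that implies uniqueness in this ball covers the family.

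On each of the regions $\xi\le-1$, $|\xi|\le1$ and $\xi\ge1$, the known part is an affine isometry. Let $\mathcal A_j$ be the closed ball of radius $q$ around its matrix. On the boundary, $\|x-H(x)\|\le3+qR<R$. Corollary 1 applies with $k=3$, $A_0=I$, $L=2$ and $\beta=1/(1-q)$. For $\varepsilon\le1$ it gives

$$O\!\left(d^2\log\frac2{(1-q)\varepsilon}\right)$$

evaluations.

**Example 2.** In this example no regions of uniqueness are given, and the solutions may be multiple. Let $\Omega$ be the closed Euclidean unit ball in $\mathbb C^n$. Let $F$ and $G$ be continuous on $\Omega$ and holomorphic inside, with values in $\mathbb C^n$. Suppose that:

- $F$ is known and has $k\ge1$ zeros, counted with multiplicity;
- $F+G$ is $L$-Lipschitz;
- Rouché's condition $\|G\|\le\|F\|-\mu$ holds on $\partial\Omega$ for a given $\mu>0$.

These conditions define a convex family satisfying (E1) with degree $k$. Each member $P$ has a zero and satisfies $\|P\|\ge\mu$ on $\partial\Omega$, so $\mu\le L$.

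We use a standard fact about proper holomorphic maps [16]. Over $B(0,\mu)$, the map $P$ is a $k$-sheeted branched covering. For a bounded holomorphic function $f$ on the open ball, the product $\prod_{P(z)=y}f(z)$, taken with multiplicities, is holomorphic in $y$.

Let $z_1,\dots,z_k$ be the zeros of $P$, and let $0<\|P(x)\|<\mu$. There is a unit vector $w$ such that

$$|\langle x-z_i,w\rangle|\ge\|x-z_i\|/k\qquad(i=1,\dots,k).$$

Indeed, for a uniformly random unit vector in the complex span of the $x-z_i$, each inequality fails with probability at most $(k-1)/k^2$.

The function $y\mapsto\prod_{P(z)=y}\langle x-z,w\rangle$ is bounded by $2^k$ and vanishes at $y=P(x)$. By Schwarz's lemma on the complex line through $P(x)$, its modulus at $0$ is at most $2^k\|P(x)\|/\mu$. Therefore

$$\min_i\|x-z_i\|\le2k\big(\|P(x)\|/\mu\big)^{1/k}. \tag{17}$$

For $0<\varepsilon<\mu$, put $r=\varepsilon/(2L)$ and $\tau=\mu(r/(4k))^k$. Then (17) gives (4), and $2\tau+Lr\le\varepsilon$. Apply Theorem 1 with $d=2n$, $\Delta=2$ and $\delta=\tau/(3L)$. The residual $\varepsilon$ is reached after

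$$O\big(k^2n^2\log(2kL/\varepsilon)\big)$$

evaluations, and (17) bounds the distance from the resulting point to an exact solution.
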